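# Potential-Based Exploration: Optimal Regret With Optimality-Preserving Rewards, and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-based methods deliver intrinsic motivation (IM) without changing which policies are optimal. We determine how much exploration such rewards can produce in finite episodic MDPs, for two unmodified learners. For greedy Q-learning, the best regret over $K$ episodes with a fixed potential is $K^{2/3}$, up to logarithms and polynomial factors in the size of the MDP. We introduce *backward matching*, which converts any bounded IM into a time-varying potential with regret $\tilde O(\sqrt K)$. We then show that time-varying potentials can make both Q-learning and softmax REINFORCE follow any prescribed sequence of policies that changes rarely. Both learners can therefore attain minimax-optimal regret, and both can be made to follow the worst policy. Finally, on a combination lock of length $H$, the best shaping scheme of scaled magnitude $B$ takes REINFORCE to the reward in $\exp(He^{-\Theta(1+B/H)})$ episodes, up to a factor polynomial in $H$.

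## 1 Introduction

Intrinsic rewards are added to sparse-reward problems to make an agent explore, at the risk that it pursues them in place of its task. Forbes et al. (2024a, 2024b) address this risk with Potential-Based Intrinsic Motivation (PBIM) and Generalized Reward Matching (GRM), which take back each intrinsic reward later in the episode. They prove that the optimal policies are unchanged.

That theorem concerns the shaped environment, and it leaves two questions about the learner open. Can a reward that favors no policy still solve hard exploration problems? And can such a reward still lead the learner astray? We answer both for greedy Q-learning and for REINFORCE. Our contributions are as follows.

1. **The optimal rate for fixed potentials.** A constant potential gives Q-learning regret $\tilde O(K^{2/3})$. No fixed potential improves this exponent, under any count-based step sizes (Theorems 1 and 2).

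2. **A conversion of IM with a guarantee for the learner.** Backward matching stores two numbers per state-action pair, learns no model, and never reads the extrinsic reward. It gives regret $\tilde O(\sqrt K)$ for every bounded IM, including a noisy TV (Theorem 3).

3. **Minimax regret, and complete control, through potentials alone.** Potentials can steer either learner (Theorems 4 and 5), which yields the minimax regret in every finite episodic MDP (Theorem 6). For REINFORCE, this happens although every update remains an unbiased estimate of the unshaped gradient.

4. **The size of potential that policy gradient needs.** REINFORCE solves a lock of length $H$ in polynomial time only if the step size times the potential reaches order $H\log H$, and that order suffices. At order $H$ or below, every PBIM or GRM scheme takes exponential time (Theorem 7).

All results are tabular. They do not cover function approximation, $\epsilon$-greedy action selection, or PPO.

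## 2 Related Work

We first review shaping, and then the work on exploration from which we borrow.

### 2.1 Potential-Based Reward Shaping

Ng et al. (1999) proved that a difference of state potentials preserves optimal policies. Wiewiora (2003) showed that, for Q-learning, a fixed potential is equivalent to an initialization. Devlin and Kudenko (2012) allowed the potential to vary over time, and Grześ (2017) gave the terminal condition for episodic tasks.

Harutyunyan et al. (2015) learned a potential intended to reproduce a given reward, and Behboudian et al. (2022) showed that this can change the learned policy. Their construction is the closest ancestor of backward matching. Forbes et al. (2024b) allowed history-dependent potentials and showed that GRM expresses all optimality-preserving ones. Lidayan et al. (2025) placed potentials on the agent's state of knowledge. Forbes et al. (2025) found that PBIM and GRM perform poorly on Montezuma's Revenge, and argued for intrinsic returns that depend on actions. None of these works proves a regret bound.

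### 2.2 Intrinsic Motivation and Provable Exploration

Optimistic initialization was analyzed by Even-Dar and Mansour (2001) for Q-learning, with exponentially large initial values, and by Szita and Lőrincz (2008) for model-based learning. Jin et al. (2018) obtained $\sqrt K$ regret for Q-learning with a bonus that is not potential-based. Lemma 1 and the form of our step sizes come from their analysis. Section 6.3 adapts optimistic value iteration (Azar et al., 2017) and the quasi-optimism of Lee and Oh (2025). We claim no novelty for that planner.

For policy gradient, a potential is a baseline (Williams, 1992). Chung et al. (2021) showed that baselines can make a learner commit to an action, although they leave the expected gradient unchanged. Sections 6.2 and 7 build on this observation. Zhang et al. (2020) steer Q-learning with arbitrary reward perturbations, whereas ours must preserve optimality in every episode.

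## 3 Measuring What a Potential Does for a Learner

An environment has $A\ge2$ actions and $S$ nonterminal states in total, divided into layers $0,\dots,H-1$. Each episode starts at $s_0$. An action in layer $h$ produces a random pair $(r,s')$, where $r\in[0,1]$ and $s'$ is either in layer $h+1$ or is the terminal state $\bot$. Returns are undiscounted.

Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$. The regret over $K$ episodes is
$$R(K)=KV^*(s_0)-\mathbb E[\text{total extrinsic reward}]=\mathbb E\sum_{\text{all steps}}\Delta(s,a).$$
We assume that $K$ is known and write $\ell=\log(4S^2AK^2)$.

Before episode $k$, a *shaper* chooses a potential $\Phi_k$ with $\Phi_k(\bot)=0$. The learner then receives $r+F$, where
$$F=\Phi_k(s')-\Phi_k(s).\tag{1}$$
The shaping return from $s$ is exactly $-\Phi_k(s)$. Each episode therefore has the original optimal policies and satisfies the boundary condition of Forbes et al. (2024b). The shapers we construct have no prior knowledge of the rewards or transitions.

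We study two learners.

- **Q-learning** starts from $Q=0$ and acts greedily, with a fixed tie-breaking rule. With $V=\max_aQ$ and $V(\bot)=0$, its $n$th update of $(s,a)$ is
$$Q(s,a)\leftarrow(1-\alpha_n)Q(s,a)+\alpha_n\big(r+F+V(s')\big),\qquad \alpha_n\in(0,1].$$
- **REINFORCE** starts from $\theta=0$ and draws actions from $\pi(\cdot|s)=\operatorname{softmax}\theta(s,\cdot)$. For each visited $(s,a)$, it adds $\eta G'(\mathbf 1_a-\pi(\cdot|s))$ to $\theta(s,\cdot)$. Here $G'=G-\Phi_k(s)$ is the shaped return from $s$, and $G\in[0,H]$ is the extrinsic return.

Under a fixed potential, $Q+\Phi$ follows unshaped Q-learning initialized at $\Phi$, with the same greedy actions. We will absorb fixed potentials into $Q$ in this way.

After $n$ updates, the initial value has weight $w_n^0=\prod_{j\le n}(1-\alpha_j)$, and the $i$th target has weight $w_n^i=\alpha_i\prod_{i<j\le n}(1-\alpha_j)$. These weights sum to one. For each pair, draw its independent outcomes $(r_i,s_i')$ in advance, and let $\xi_i=r_i+V^*(s_i')-Q^*(s,a)$. Suppose that
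$$\alpha_i(1-\alpha_{i+1})\le\alpha_{i+1}\quad\text{for all }i.\tag{2}$$
Then $w_n^i\le\alpha_n$ for $i\ge1$. By Hoeffding's inequality, with probability at least $1-1/K$,
$$\Big|\sum_{i=1}^nw_n^i\xi_i\Big|\le H\sqrt{\alpha_n\ell}\quad\text{for all pairs and all }n\le K.\tag{3}$$
Failure of this event adds at most $H$ to the regret.

**Lemma 1.** *Let $u\ge0$ be a function of the state with $u(\bot)=0$, and let $E=V-V^*+u$. Suppose that $\sum_{n\ge i}w_n^i\le1+1/H$ for all $i\ge1$, and that every pair, after $n$ updates, satisfies*
$$0\le Q(s,a)-Q^*(s,a)+u(s)\le c_n+\sum_{i=1}^nw_n^iE_i,$$
*where $E_i$ is the value of $E(s_i')$ at its $i$th update. If $(s,a)$ is used $n(s,a)$ times, then*
$$\sum_{\text{all steps}}\Delta\le e\sum_{s,a}\sum_{n<n(s,a)}c_n.$$

*Proof.* The left inequality, applied to an optimal action, gives $E\ge0$. For the greedy action, the middle expression equals $E(s)+\Delta(s,a)$. Let $X_h$, $\Gamma_h$ and $C_h$ be the sums of $E$, $\Delta$ and $c_n$ over all visits to layer $h$. Summing the right inequality gives
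$$X_h+\Gamma_h\le C_h+(1+1/H)X_{h+1},\qquad X_H=0.$$
Multiply by $(1+1/H)^h\in[1,e]$ and sum over $h$. ∎

## 4 Exploring With a Fixed Potential

The simplest potential is constant on nonterminal states. Its only effect on rewards is a fixed charge at the end of each episode, and it already gives polynomial exploration.

**Theorem 1 (A Constant Potential Explores).** *With $\Phi=H$ on nonterminal states and $\alpha_n=\alpha=K^{-2/3}$, Q-learning has*
$$R(K)\le e\big(SAH+2H^3\sqrt\ell\big)K^{2/3}+H.$$

*Proof.* Unrolling the updates gives
$$Q-Q^*=w_n^0(H-Q^*)+\sum_{i=1}^nw_n^i\big[(V-V^*)(s_i')+\xi_i\big].$$
Assume (3), let $\zeta=H\sqrt{\alpha\ell}$, and set $u=(H-h)\zeta$ on layer $h$. Backward induction on $h$ gives $Q-Q^*+u\ge0$. Since $\sum_{n\ge i}w_n^i\le1$, Lemma 1 applies with $c_n=Hw_n^0+2H\zeta$. These terms sum to at most $SAH/\alpha+2H^2\zeta K$. ∎

The exponent $2/3$ comes from a conflict. Initial optimism must last long enough to outweigh noise, but optimism that lasts this long is handed back along a chain of states and hardly decays at its start.

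**Theorem 2 (Fixed Potentials Cannot Do Better).** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$ and $H\ge2\log_2K+9$. Take two actions and one state $s_h$ per layer. For every fixed potential and every sequence $(\alpha_n)$, some environment has $R(K)\ge cK^{2/3}$.*

*Proof.* Write $q_h=\Phi(s_h)$, $q=\min_hq_h$ and $w_n=w_n^0$. Let $\varepsilon=K^{-1/3}$ and $m=\lfloor K^{2/3}/300\rfloor$. In the first two cases, every action leads, with zero reward, to a layer where $q_h=q$, and both actions there end the episode.

*Case 1: $q<1/2$.* Pay $1/2$ for the action that wins ties and $1$ for the other. The first action's estimate rises above $q$ and stays there, so $R(K)=K/2$.

*Case 2: $q\ge1/2$ and $w_mq\le\varepsilon$.* Let one action pay a fair coin in $\{0,1\}$, and let the other pay $1/2-\varepsilon$. The second estimate never falls below $1/2-\varepsilon$. After $m$ updates, the first is at most $1/2+\varepsilon+Z$, where $Z=\sum_iw_m^i\xi_i$ and $\xi_i=\pm1/2$.

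Since $w_m\le2\varepsilon\le1/2$, the standard deviation $\sigma$ of $Z$ is at least $1/(4\sqrt m)>4\varepsilon$. The variable $Z$ is symmetric and $\mathbb EZ^4\le3\sigma^4$. The Paley–Zygmund inequality therefore gives $\Pr(Z\le-\sigma/2)\ge3/32$. On this event the coin is used at most $m$ times, so $R(K)\ge\frac3{32}\varepsilon(K-m)$.

*Case 3: $q\ge1/2$ and $w_mq>\varepsilon$.* Let the action *go* advance one layer, and let *stop* end the episode. All rewards are zero, except that stopping at $s_0$ pays $1/4$.

Let $N_n$ be a sum of independent Bernoulli variables with means $\alpha_1,\dots,\alpha_n$, and put $v_h(n)=q\Pr(N_n<H-h)$. This function is nonincreasing in $n$ and satisfies
$$v_h(n)=(1-\alpha_n)v_h(n-1)+\alpha_nv_{h+1}(n-1).$$
At the $n$th update of $(s_h,\text{go})$, the pair $(s_{h+1},\text{go})$ has had at most $n-1$ updates. By induction, $Q(s_h,\text{go})\ge v_h(n)$ after $n$ updates. Keeping the actual initial value at $s_0$ gives
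$$Q(s_0,\text{go})\ge w_nq_0+q\Pr(1\le N_n<H).\tag{4}$$

We claim that the last term exceeds $(1-w_n)/4$ whenever $1\le n\le m$.

- Suppose $\mathbb EN_n<(H-1)/2$. Condition on the index of the first success and apply Markov's inequality to the later ones. This gives $\Pr(N_n\ge H\mid N_n\ge1)<1/2$, and the claim follows from $q\ge1/2$.
- Otherwise, let $j=\lceil\log_2(1/\varepsilon)\rceil+1$, so that $\mathbb EN_n\ge2j$ and $j<H$. Choose $j$ disjoint groups of indices, each with total mean in $[1,2)$. The probability of at most one success in each group, and none elsewhere, is at least $2^jw_n$. The last term of (4) is then at least $qw_n(2^j-1)>1$.

So, while *go* has had at most $m$ updates at $s_0$, its estimate exceeds $w_mq_0+(1-w_m)/4$. This also holds before its first update. That quantity is the estimate of *stop* after $m$ updates. Hence *stop* cannot be used $m+1$ times until *go* has been. As $K\ge2m+1$, we obtain $R(K)\ge m/4$. ∎

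## 5 Converting Intrinsic Motivation by Backward Matching

To pass this barrier, the potential must change during training. GRM charges each intrinsic reward to a later step. We charge it to the *preceding* step. The pair that was charged is refunded on its next visit, at the expense of its own predecessor. The charge thus moves backward over successive episodes until $\Phi(s_0)$ absorbs it.

Formally, the shaper keeps a visit count and a debt $d(s,a)$ for each pair, both initially zero. Before an episode, let $a$ be the greedy action at $s$, let $\alpha$ be its next step size, and let $I(s,a)$ be the intrinsic reward that we wish to pay. Set
$$C(s)=I(s,a)+\frac{1-\alpha}{\alpha}\,d(s,a),\qquad C(\bot)=0,\qquad\Phi_k=\Phi^0-C,\tag{5}$$
where $\Phi^0$ is a fixed potential. After a transition $(s,a,s')$, set $d(s,a)\leftarrow\alpha C(s')$.

Absorb $\Phi^0$ into $Q$. Substituting (5) into the learner's update gives the exact identity
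$$(Q+d)(s,a)\leftarrow(1-\alpha)(Q+d)(s,a)+\alpha\big(r+I(s,a)+V(s')\big).\tag{6}$$
The learner therefore keeps the whole intrinsic reward, apart from its current debt.

Now let $f_k(s,a)\in[0,1]$ be any IM available before episode $k$. It may depend on the entire training history, and it may be adversarial. For the $n$th update of a pair, we take
$$\alpha_n=\frac{H+1}{n+9H^2},\qquad b_n=3\sqrt{\frac{H^3\ell}{n+9H^2}},\qquad I=(1+f_k)\,b_n.$$
On nonterminal states we take $\Phi^0=H+b_0$, where $b_0=\sqrt{H\ell}$.

**Theorem 3 (Backward Matching Explores Safely).** *For every such IM, backward matching has $|\Phi_k|=O(\sqrt{H^3\ell})$, and Q-learning has*
$$R(K)=O\big(H^2\sqrt{SAK\ell}+H^2SA\sqrt\ell\big).$$

*Proof.* We have $\alpha_i(1-\alpha_{i+1})/\alpha_{i+1}=1-H/(i+9H^2)$, so (2) holds. Consequently, (5) bounds $C(s)$ by $2b_0$ plus an earlier value of $C$ at a successor of $s$. Thus $0\le C\le2Hb_0$, which bounds the potential. After $n$ updates,
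$$0\le d(s,a)\le2Hb_0\alpha_n\le b_n/2.$$

Assume (3), whose right side is also at most $b_n/2$. Unrolling (6) gives
$$Q-Q^*=w_n^0(H+b_0-Q^*)+\sum_{i=1}^nw_n^i\big[I_i+(V-V^*)(s_i')+\xi_i\big]-d.$$
Each $I_i$ is at least $b_n$, and so is $H+b_0-Q^*$. Together these terms cover the noise and the debt. Backward induction on the layer gives $Q\ge Q^*$. The upper inequality of Lemma 1 holds with $u=0$ and
$$c_n=w_n^0(H+b_0)+2\sum_{i=1}^nw_n^ib_i+b_n/2.$$

It remains to sum the weights. Fix $i\ge0$, and let $P_n=\prod_{i<j\le n}(1-\alpha_j)$. Then
$$HP_n=(n+9H^2)P_n-(n+1+9H^2)P_{n+1},$$
so $\sum_{n\ge i}P_n\le(i+9H^2)/H$. This gives $\sum_nw_n^0\le9H$, and $\sum_{n\ge i}w_n^i\le1+1/H$ for $i\ge1$. Hence
$$\sum_{n<N}c_n\le9H(H+b_0)+27\sqrt{H^3\ell N}.$$
Apply Lemma 1 and use $\sum_{s,a}\sqrt{n(s,a)}\le\sqrt{SAHK}$. ∎

This matches the leading term that Jin et al. (2018) obtain with a Hoeffding bonus. Together with Theorem 2, it shows that time-varying potentials are strictly more powerful than fixed ones for Q-learning.

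## 6 Steering a Learner With Potentials

We now let the shaper read the learner's parameters. A *target sequence* consists of deterministic policies $\mu_1,\dots,\mu_K$, each chosen before its episode. A *phase* is a maximal run of episodes with the same target. A *deviation* is a step at which the learner's action differs from $\mu_k(s)$.

### 6.1 Steering Q-Learning

**Theorem 4 (Q-Learning Can Be Steered).** *Take any constant step size $\alpha\in(0,1]$ and any target sequence with at most $J$ phases. There is a shaper with $|\Phi_k|\le6H^2J$ under which Q-learning makes at most $HSAJ$ deviations.*

*Proof.* The shaper writes $Q=\alpha(o+z)$, with offsets $o$ and excesses $z\ge0$, all initially zero. For the greedy action $a$ at $s$, define
$$o^+(s)=\begin{cases}o(s,a)&\text{if }a=\mu_k(s),\\ \min\{o(s,a),\ o(s,\mu_k(s))-H-1\}&\text{otherwise.}\end{cases}$$
Let $W(s)=z(s,a)+o(s,a)-o^+(s)\ge0$ and $W(\bot)=0$, and use $\Phi_k=W-V$.

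The learner adds $\alpha(r+W(s')-W(s))$ to $Q(s,a)$. The decomposition is therefore maintained by
$$o(s,a)\leftarrow o^+(s),\qquad z(s,a)\leftarrow r+W(s').$$
Call the update a *cut* if the offset decreases. The target action's offset is constant during a phase, so each pair is cut at most once per phase. There are thus at most $SAJ$ cuts.

The least offset at a state falls by at most $H+1$ per phase, so all offsets lie in $[-J(H+1),0]$. Backward induction on the layer bounds $z$ and $W$ by $H(1+J(H+1))\le3H^2J$. The bound on $\Phi_k$ follows.

To count deviations, let each cut create a token. In each episode, every visited pair simultaneously passes its tokens, including a newly created one, to the pair visited just before it. Tokens passed from $s_0$ are discarded. Each token is passed at most $H$ times.

By backward induction, a pair in layer $h$ that holds no token has $z\le H-h$, because its excess is a sum of rewards alone. At a deviation without a cut, the greedy action's offset is at least $H+1$ below that of the target. Its excess is then at least $H+1$, so it holds a token. Every deviation therefore passes a token, and there are at most $HSAJ$ deviations. ∎

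### 6.2 Steering REINFORCE

A potential cannot change the conditional mean of a REINFORCE update. It can change the update that almost always occurs, and compensate on an action that is almost never drawn.

**Theorem 5 (REINFORCE Can Be Steered).** *Let $0<\eta\le1/H$, and take any target sequence with at most $J$ phases. There is a shaper with $\eta|\Phi_k|\le(2AHK)^{O(1)}$ under which REINFORCE makes $O(SA^3J\ell)$ deviations in expectation.*

*Proof.* Let $m=A-1$, $L=C\log(2AHK)$ and $\omega_0=Ae^{2-L}$. Choose the absolute constant $C$ large enough that
$$L\ge9,\qquad L^2\omega_0\le\frac1{60A},\qquad\omega_0\le\frac1{4H^2K^2}.$$
We control each state separately. Choosing $\Phi_k(s)=-y/\eta$ makes the multiplier $\eta G'$ lie in $[y,y+1]$.

*The basic move.* Designate a *leader* action. Its *lead* is its logit minus the mean of the other $m$ logits. The *skew* $\omega$ is the range of those other logits, and $q$ is their total probability. If the lead is in $[L-1,L+3]$ and $\omega\le1$, then
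$$\tfrac12e^{-L-3}\le q\le\omega_0.\tag{7}$$
A *move of size $t$* uses $y=t/q$. Suppose the leader is drawn. Then, for some $t'\in[t,t+q]$, its logit increases by $t'$, and the other logits decrease by $t'$ times their own softmax weights. The lead therefore changes by $t'A/m$. By the mean value theorem, each difference between two other logits is multiplied by
$$1-t'\rho/m\qquad\text{for some }\rho\in[e^{-\omega},e^\omega].\tag{8}$$

*The procedure.* A state is *settled* when it is not in a trial, its lead is in $[L-1,L+3]$, and its skew is at most $\omega_0$. At a settled state whose leader is $\mu_k(s)$, use $\Phi_k(s)=0$. At any other settled state, begin a *trial*. A trial runs over successive visits and is always completed. It has three parts. For now, assume that the leader is drawn at every visit except commits.

1. **Release.** Make a move of size $-m/A$ times the lead. The new lead is in $[0,2\omega_0]$. By (8), the range of all $A$ logits is now at most $\Omega=3L\omega_0$.

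2. **Commit.** Use $y=L$, and make the drawn action the leader. Every action $a$ has $|A\pi(a|s)-1|\le2\Omega$, so each is drawn with probability at least $1/(2A)$. The new lead is within $\Omega$ of $\eta G'(1-\pi(a|s))A/m$, and hence lies in $[L-\frac12,L+\frac32]$. Differences between the other logits are multiplied by factors of absolute value at most $2L$. The skew is thus at most $6L^2\omega_0\le1/(10A)$.

3. **Polish.** Make $\lceil8A^2\log(6L^2)\rceil$ pairs of moves, of sizes $\frac12$ and then $-\frac12$. By (8), each pair multiplies the skew by at most
$$\Big(1-\frac{e^{-\omega}}{2m}\Big)\Big(1+\frac{e^{\omega}}{2m}\Big)=1+\frac{\sinh\omega}{m}-\frac1{4m^2}\le1-\frac1{8m^2}.$$
The final skew is therefore at most $\omega_0$.

The first visit to a state begins a trial at the commit, since its logits are all zero.

*The invariant.* A polishing pair temporarily raises the lead by $A/(2m)\le1$. Apart from this, each visit between a commit and the next release raises it by at most $2\omega_0$, for a total of at most $1/2$. Visits with zero potential do not increase the skew. So (7) applies to every move, and every trial ends in a settled state. In particular, $\eta|\Phi_k|\le2(L+3)e^{L+3}$.

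*Counting deviations.* The probability of ever drawing a non-leader outside a commit is at most $HK\omega_0\le1/(HK)$. If this happens, use zero potentials from then on. This event contributes at most one expected deviation.

Otherwise, deviations occur only during trials. Once a trial begun in a phase has selected the target, no further trial begins at that state in that phase. The expected number of trials is therefore at most $2ASJ$. Each lasts $O(A^2\log L)$ visits. ∎

### 6.3 Choosing the Targets

We now need targets that change rarely and tolerate deviations.

Before an episode, let $N=N(s,a)$ be the largest power of two not exceeding the pair's visit count, with $N=0$ for an unvisited pair. Let $\hat{\mathbb E}$ denote the average over its first $N$ outcomes. Put $\lambda=\min\{1/2,\ \ell\sqrt{SA/K}\}$ and $c=2H\ell/\lambda$. Compute, by backward induction,
$$\hat Q(s,a)=\min\big\{H,\ \hat{\mathbb E}[r+\hat V(s')]+c/N\big\},\qquad\hat V=\max_a\hat Q,$$
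with $\hat Q=H$ when $N=0$ and $\hat V(\bot)=0$. Let $\mu_k$ be greedy for $\hat Q$, with fixed tie-breaking. It changes only when some $N$ does, so $J=O(SA\ell)$.

**Theorem 6 (Potentials Give Minimax Regret).** *With these targets, the shapers of Theorems 4 and 5 give their respective learners*
$$R(K)=O\big(H\ell\sqrt{SAK}+H^2S^2A^4\ell^2\big).$$

The leading term matches, up to $\ell$, the lower bound $\Omega(\sqrt{H^3S'AK})$ that Domingues et al. (2021) prove for all algorithms, with $S'=S/H$ states per layer.

*Proof.* Let $\kappa=\lambda/(2H)$ and $g(v)=(1-\lambda)v+\kappa v^2$. On $[0,H]$, we have $1-\lambda\le g'\le1$. For a given pair, write $Y=r+V^*(s')$ and $\sigma^2=\operatorname{Var}Y$. Then
$$\mathbb Eg(Y)=g(Q^*(s,a))+\kappa\sigma^2,\qquad g(Y)\le r+g(V^*(s'))\le g(Y)+\lambda.\tag{9}$$

Bernstein's inequality says that a mean of $N$ independent copies of a variable with range $b$ and variance $v$ errs by more than $\sqrt{2v\ell/N}+b\ell/N$ with probability at most $2e^{-\ell}$. Apply it to $g(Y)$, whose variance is at most $\sigma^2$, and to each transition indicator. With probability at least $1-1/K$, for every pair, every $N\le K$ and every nonterminal $s'$,
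$$|\hat{\mathbb E}g(Y)-\mathbb Eg(Y)|\le\kappa\sigma^2+\frac cN,\qquad\hat P(s')\le\Big(1+\frac1H\Big)P(s')+\frac{2H\ell}N.\tag{10}$$

Condition on the start of an episode whose estimates satisfy (10). Episodes whose estimates do not satisfy it add at most $H$ to the regret in total. Backward induction at an optimal action, using (9) and (10), gives $\hat V\ge g(V^*)$. Hence $D=\hat V-g(V^*)$ lies in $[0,H]$.

If $a=\mu_k(s)$ and $N\ge1$, the same inequalities give
$$\hat V(s)\le g(Q^*(s,a))+\lambda+2\kappa\sigma^2+\frac\beta N+\Big(1+\frac1H\Big)\mathbb ED(s'),$$
where $\beta=2c+2H^2S\ell$. Since $g'\ge1/2$, subtracting $g(V^*(s))$ yields
$$D(s)+\tfrac12\Delta(s,a)\le\lambda+2\kappa\sigma^2+\frac\beta N+\Big(1+\frac1H\Big)\mathbb ED(s').\tag{11}$$
At a deviation, or when $N=0$, the left side is at most $2H$.

To sum the variances, note that
$$\sigma^2=\mathbb EY^2-Q^*(s,a)^2\le\mathbb E[V^*(s')^2]-V^*(s)^2+2H\big(\mathbb Er+\Delta(s,a)\big).$$
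Over an episode, the squares telescope and $\mathbb E\sum(r+\Delta)=V^*(s_0)$. Thus $\mathbb E\sum\sigma^2\le2H^2$ under any behavior.

Multiply (11) by $(1+1/H)^h$, take expectations, and sum over steps and episodes. At most $SA$ steps have $N=0$. The sum of $1/N$ over the other steps is at most $2SA\ell$. We obtain
$$R(K)\le2e\big(3\lambda HK+2\beta SA\ell+2HSA+2H\,\mathbb E[\text{deviations}]\big)+H.$$
Substituting $\lambda$, $\beta$ and the bound from Theorem 4 or 5 completes the proof. ∎

### 6.4 Discussion: Preserving Optimality Does Not Protect the Learner

In Theorem 6, the shaper plans and the learner follows. Nothing requires the plan to be good. Taking $J=1$ gives the following.

**Corollary 1.** *Fix any deterministic policy, such as the worst one. Rewards of the form (1) can make Q-learning follow it at all but $HSA$ steps, and REINFORCE at all but $O(SA^3\ell)$ steps in expectation, over $K$ episodes.*

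The potential-based form alone is therefore not a safety guarantee for these learners. The guarantee in Theorem 3 comes from the decaying factor $b_n$ applied to the IM.

## 7 How Large a Potential REINFORCE Needs

Theorem 5 uses large potentials, and we now show that small ones cannot work. The *lock* of length $H\ge3$ has one state per layer and two actions. The right action advances, and the wrong action ends the episode. The only reward is $1$, for taking all $H$ right actions.

We allow any shaping scheme whose shaping return from step $t$ is $-\Phi_t$, where $\Phi_t$ is determined before the action at step $t$. This includes PBIM and every GRM scheme, for which $\Phi_t$ is the intrinsic reward paid but not yet matched. A learned baseline can be included in $\Phi_t$.

The scheme has *budget* $B$ if $\eta|\Phi_t|\le B$ always. Let $K^*(B)$ be the least number of episodes in which some scheme of budget $B$ makes REINFORCE find the reward with probability at least $1/2$.

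**Theorem 7 (The Cost of Exploration by Baselines).** *For every $B\ge0$, even if the scheme knows the combination,*
$$\log\big(10K^*(B)\big)\ge He^{-24-72B/H}.$$
*For $2H\le B\le2H\log H$, a scheme of the form (1) that does not know the combination achieves*
$$K^*(B)\le\big\lceil28H^2\exp\big(He^{-B/(2H)}\big)\big\rceil.$$

*Proof.* Let $x_h$ be the right action's logit minus the wrong action's logit at layer $h$, and let $p(x)=1/(1+e^{-x})$. Deleting the reward changes no action up to and including the first success. We may also apply each update immediately after its action, since no state recurs within an episode. Each step then changes a single coordinate:
$$x_h\leftarrow x_h+y\big(\mathbf 1\{\text{right}\}-p(x_h)\big),\qquad|y|\le2B.\tag{12}$$
Here $y=-2\eta\Phi_t$ is fixed before the action, so the increment has conditional mean zero.

*Lower bound.* Suppose that a scheme succeeds within $K$ episodes with probability at least $1/2$. Put $k=\log(10K)$. We may assume $k\le H/4$, since otherwise the claim holds. Define
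$$L=\log\frac H{4k},\qquad M=\log\big(10HK(1+2B)\big),\qquad D=2(M+2B+1).$$

Stop the process if the right action is ever drawn at a state with $x_h\le-M$. This has probability at most $HKe^{-M}\le1/10$. Before stopping, a coordinate can cross $-M$ by at most $2B$. It can then fall by at most a further $2BKe^{-M}\le1$. Thus $x_h\ge-D/2$ before the stop, and $x_h\ge-D$ at the stop.

Consider
$$Z=\prod_h\Big(1+\frac{\min\{x_h,L\}}D\Big).$$
Each factor is nonnegative and concave in its coordinate, and only one coordinate moves at a time. So the stopped process $Z$ is a nonnegative supermartingale starting at $1$.

Suppose that an episode starts, before the stop, with success probability $\prod_hp(x_h)\ge1/(10K)$. Then $\sum_h\log(1+e^{-x_h})\le k$. This has two consequences:

- the negative parts of the $x_h$ sum to at most $k$;
- at most $2e^Lk=H/2$ coordinates lie below $L$.

Use $\log(1+v)\ge v/2$ on $[0,1]$ and $\log(1+v)\ge2v$ on $[-1/2,0]$. At the start of such an episode,
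$$\log Z\ge\frac{HL}{4D}-\frac{2k}D\ge\frac{HL}{4D}-1.$$
Episodes with smaller success probability contribute at most $1/10$ in total. The maximal inequality for nonnegative supermartingales therefore gives
$$\frac12\le\frac1{10}+\frac1{10}+e^{1-HL/(4D)},$$
so $HL\le9D$. Since $D\le\frac52H+8B$, we have $L\le22.5+72B/H$. The claim follows from $k=(H/4)e^{-L}$.

*Upper bound.* Now let $L=B/(2H)\in[1,\log H]$, and let $L_0>0$ solve $2Bp(-L_0)=L+L_0$. Treat the states in order, with zero potential at all other states. The first visit to a state uses zero potential and reveals its right action.

While $-L_0<x_h<L$, choose the largest $y>0$ for which both outcomes of (12) lie in $[-L_0,L]$. The two outcomes differ by $y$, so $y\le L+L_0\le B$. One of them is an endpoint, and each has probability at least $1/(4H)$. An endpoint is therefore reached within $4H$ visits in expectation. Since $x_h$ is a bounded martingale, that endpoint is $-L_0$ with probability $L/(L+L_0)$.

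At $-L_0$, use $y=-2B$ once. If the wrong action is drawn, $x_h$ moves exactly to $L$. Otherwise, declare failure. The failure probability for each state is
$$\frac L{L+L_0}\,p(-L_0)=\frac L{2B}=\frac1{4H},$$
so the total failure probability is at most $1/4$.

Until failure, each episode reaches the state being treated with probability at least $p(L)^H\ge\exp(-He^{-L})$. The same bound applies to reaching the reward once every state has been treated. The expected number of episodes until success or failure is thus at most
$$\big(H(4H+2)+1\big)\exp(He^{-L})\le7H^2\exp(He^{-L}).$$
By Markov's inequality, four times this number is exceeded with probability at most $1/4$. ∎

### 7.1 Discussion: A Budget That Can Help Can Also Trap

By Theorem 7, every budget $B=O(H)$ requires $e^{\Omega(H)}$ episodes, whatever the IM and the matching function. Polynomial time requires $B=\Omega(H\log H)$, and $B=2H\log H$ suffices.

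Misleading the learner is cheaper. Take a single decision with rewards $1$ and $0$. Use $\Phi=-B/\eta$ in the first episode and zero afterward. With probability $1/2$, the worse action is drawn first, and the better action's probability falls below $e^{-B}$. Further draws of the worse action change nothing. So, with probability at least $1/4$, the learner earns nothing for $\lfloor e^B/2\rfloor$ episodes.

Consequently, a limit on the size of the potential that permits efficient exploration of the lock also permits traps lasting $e^{\Omega(H\log H)}$ episodes.

## 8 Conclusion

Optimality-preserving rewards can explore as efficiently as any algorithm, up to logarithms and lower-order terms. For greedy Q-learning, this requires potentials that change over time: fixed ones stop at regret $K^{2/3}$, while backward matching reaches $\tilde O(\sqrt K)$ with any bounded IM. For REINFORCE, it requires potentials large enough to trap the learner. In both cases the same class of rewards can impose any deterministic policy, so safety must be proved for the learner and the shaper together, as in Theorem 3. Whether backward matching retains such a guarantee under function approximation remains open.

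## References

Azar, M. G., Osband, I., & Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.

Behboudian, P., Satsangi, Y., Taylor, M. E., Harutyunyan, A., & Bowling, M. (2022). Policy invariant explicit shaping: An efficient alternative to reward shaping. *Neural Computing and Applications*.

Chung, W., Thomas, V., Machado, M. C., & Le Roux, N. (2021). Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*.

Devlin, S., & Kudenko, D. (2012). Dynamic potential-based reward shaping. *AAMAS*.

Domingues, O. D., Ménard, P., Kaufmann, E., & Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.

Even-Dar, E., & Mansour, Y. (2001). Convergence of optimistic and incremental Q-learning. *NeurIPS*.

Forbes, G. C., et al. (2024a). Potential-based reward shaping for intrinsic motivation. arXiv:2402.07411.

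Forbes, G. C., Villalobos-Arias, L., Wang, J., Jhala, A., & Roberts, D. L. (2024b). Potential-based intrinsic motivation: Preserving optimality with complex, non-Markovian shaping rewards. arXiv:2410.12197.

Forbes, G. C., Wang, J., Villalobos-Arias, L., Jhala, A., & Roberts, D. L. (2025). Action-dependent optimality-preserving reward shaping. arXiv:2505.12611.

Grześ, M. (2017). Reward shaping in episodic reinforcement learning. *AAMAS*.

Harutyunyan, A., Devlin, S., Vrancx, P., & Nowé, A. (2015). Expressing arbitrary reward functions as potential-based advice. *AAAI*.

Jin, C., Allen-Zhu, Z., Bubeck, S., & Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS*.

Lee, H., & Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.

Lidayan, A., Dennis, M., & Russell, S. (2025). BAMDP shaping: A unified framework for intrinsic motivation and reward shaping. *ICLR*.

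Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.

Szita, I., & Lőrincz, A. (2008). The many faces of optimism: A unifying approach. *ICML*.

Wiewiora, E. (2003). Potential-based shaping and Q-value initialization are equivalent. *Journal of Artificial Intelligence Research*.

Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.

Zhang, X., Ma, Y., Singla, A., & Zhu, X. (2020). Adaptive reward-poisoning attacks against reinforcement learning. *ICML*.
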